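\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spd}{\operatorname{SPD}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{\bf\Large Sparse Simulated Graphs and\\ the Price of the Triangle Inequality for Hop Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$(1+\eps)$-simulation} of a weighted undirected $n$-node graph $G$ is a graph $H$ on the same nodes whose distances $(1+\eps)$-approximate those of $G$.
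Friedrichs and Lenzen construct a simulation in which \emph{exact} shortest paths need only $O(\log^2 n)$ hops.
Unlike a hop set, it therefore has few-hop distances that satisfy the triangle inequality.
Their graph is complete, however, and the sparse low hop emulators of Andoni, Stein, and Zhong have large stretch.

We ask how many hops are needed if $H$ may reweight the edges of $G$ but may contain only few new edges.
For every fixed $k \geq 1$ and $O(n^{1+1/(2^{k+1}-1)})$ new edges, we show that the worst-case answer is
\[
	\Theta\big((\eps^{-1}\log \eps^{-1})^k\big) \quad\text{as } \eps \to 0,
\]
independently of $n$ and of the edge weights.
Optimal hop sets of the same size need $\Theta(\eps^{-k})$ hops.
At these sizes, the triangle inequality thus costs a factor of exactly $\Theta(\log^k \eps^{-1})$.
The lower bound holds up to $n^{1+1/(2^{k+1}-2)-o(1)}$ new edges, and this exponent is sharp.
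For $m$-edge graphs with polynomially bounded weights and constants $\eps,\xi>0$, we also compute a sparse simulation with a larger, but still constant, number of hops using $\polylog n$ depth and $\tilde O(m^{1+\xi})$ work.
\end{abstract}

\section{Introduction}

The Moore-Bellman-Ford (MBF) algorithm converges after as many iterations as shortest paths need hops.
This number is the \emph{shortest path diameter} $\spd(G)$, and it can be as large as $n-1$.
The standard remedy is a \emph{$(d,\eps)$-hop set}~\cite{cohen}: a set of additional edges that shorten no distance and after whose insertion $d$-hop distances $(1+\eps)$-approximate the true ones.

The $d$-hop distances obtained in this way need not obey the triangle inequality, on which many uses of distances depend.
Friedrichs and Lenzen~\cite{fl} meet this obstacle when sampling metric tree embeddings.
They observe that $d$-hop distances form a metric only if they are exact, that is, only if the SPD is at most $d$.
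Exact hop sets are expensive: with $p$ edges they may need $\Omega(n/\sqrt{p\log n})$ hops~\cite{bh}.
Friedrichs and Lenzen get around this by distorting the metric itself.
We name the resulting object after their \emph{simulated graph.}

\begin{definition}[Simulation]
A \emph{$(1+\eps)$-simulation} of $G=(V,E,\omega)$ is a weighted undirected graph $H$ with node set $V$ such that
\[
	\dist(v,w,G) \leq \dist(v,w,H) \leq (1+\eps)\dist(v,w,G) \qquad\text{for all } v,w\in V.
\]
An edge of $H$ is \emph{new} if it is not in $E$.
\end{definition}

The simulation of~\cite{fl} has SPD $O(\log^2 n)$, but it is a complete graph and has to be accessed through an oracle.
This suggests a question.
\emph{Can a simulation of small SPD be as sparse as a hop set, and if so, does it need more hops?}
As for hop sets, we count only new edges, because at stretch below $3$ no edge of an unweighted complete bipartite graph can be dropped.

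\paragraph*{Our Contribution}
Both parts of the question have a positive answer, and our bounds match.
\begin{itemize}
\item
Sections~\ref{sec:h} and~\ref{sec:spd} show that for $\eps\in(0,1]$, $k\geq1$, and $\kappa=2^{k+1}-1$, every graph has a $(1+\eps)$-simulation with at most $\kappa^2n^{1+1/\kappa}$ new edges and SPD $O(\frac k\eps\log\frac{2k}\eps)^k$ (Theorem~\ref{thm:upper}).

\item
Section~\ref{sec:lower} shows that for fixed $k$ and $\eps\leq2^{-k-2}$, SPD $\Omega(\frac1{k\eps}\log\frac1\eps)^k$ is necessary in the worst case, unless $n^{1+1/(2^{k+1}-2)-o(1)}$ new edges are used (Theorem~\ref{thm:lower}).
This exponent cannot be improved (Theorem~\ref{thm:threshold}).
Hop sets with $O(n^{1+1/(2^{k+1}-1)})$ edges need only $O(k/\eps)^k$ hops~\cite{en2,hp}, so the two notions are separated for every $k$ (Corollary~\ref{cor:tight}).

\item
Section~\ref{sec:parallel} uses the oracle of~\cite{fl} to write down a sparse simulation of constant SPD with $\polylog n$ depth and $\tilde O(m^{1+\xi})$ work, for constant parameters and polynomially bounded weights.
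The exponent in the bound on the SPD grows by $O(1/\xi)$.
\end{itemize}
For example, with $O(n^{4/3})$ new edges the optimal SPD is $\Theta(\eps^{-1}\log\eps^{-1})$.
It stays there for every exponent below $3/2$ and drops to $\Theta(\eps^{-1})$, the hop-set bound, at $O(n^{3/2})$.

\paragraph*{Our Approach}
A hop set provides a path that is accurate as a whole.
A simulation provides a path that is accurate everywhere.

\begin{observation}\label{obs:hereditary}
Let $H$ be a $(1+\eps)$-simulation of $G$.
Every subpath $(v_0,\dots,v_j)$ of a shortest path in $H$ satisfies
$\sum_{i=1}^j\dist(v_{i-1},v_i,G)\leq(1+\eps)\dist(v_0,v_j,G)$.
\end{observation}
\begin{proof}
The sum is at most the weight of the subpath in $H$, which is $\dist(v_0,v_j,H)$.
\end{proof}

In particular, if every edge of $G$ is a shortest path, which can be arranged by deleting the others, then the new edges of $H$ yield an $(\spd(H),\eps)$-hop set.
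Lower bounds for hop sets hence apply to simulations.

The notions differ on paths whose edge weights grow geometrically.
A hop set may treat the first $\eps$-fraction of such a path crudely, although this part can contain almost all of its hops.
A simulation may not.
If the length of the path grows by a factor of $1+\Theta(\eps)$ per hop, it takes $\Theta(\eps^{-1}\log\eps^{-1})$ hops until the beginning becomes negligible.
This is the source of the logarithm in both of our bounds.

For the upper bound, we sample node levels and connect two nodes unless a node whose level exceeds the \emph{sum} of their levels is nearby.
Edges at high levels receive a discount.
An exact shortest path cannot be improved by these discounts.
Hence, if it passes close to nodes of levels $a$ and $b$, a node of level $a+b+1$ is not far away.
If the hop lengths are balanced, one application of this rule doubles the level.
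If they grow quickly, each application gains less but also consumes fewer hops, and we amortize over all growth rates.

For the lower bound, we nest $k$ layered graphs, each with $\Theta(\log\eps^{-1})$ weight scales.
We apply Observation~\ref{obs:hereditary} to ever shorter prefixes of a shortest path, and each prefix fixes the path at its own largest scale.

\subsection{Related Work}

\paragraph*{Small Shortest Path Diameter}
The closest earlier works are~\cite{fl} and that of Andoni, Stein, and Zhong~\cite{asz}.
The latter construct \emph{low hop emulators} with $\tilde O(n^{1+1/\kappa})$ edges in total, SPD $O(\log\kappa)$, and stretch $\operatorname{poly}(\kappa)$.
Both penalize low levels so that shortest paths prefer high ones, a technique that goes back to Ghaffari and Lenzen~\cite{gl}.
We borrow it, too.
In~\cite{asz,fl}, levels first rise and then fall along a shortest path.
Our graph does not guarantee this, and the analysis is different.
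Rozho\v{n} et al.~\cite{rhmgz} compute approximate distances that satisfy the subtractive triangle inequality, but for one source at a time.
We are not aware of an earlier construction with stretch $1+\eps$, a subquadratic number of new edges, and constant SPD.

\paragraph*{Hop Sets}
Elkin and Neiman~\cite{en1} gave the first sparse $(d,\eps)$-hop sets with constant $d$.
Huang and Pettie~\cite{hp} and Elkin and Neiman~\cite{en2} obtain $d=O(k/\eps)^k$ with $O(n^{1+1/(2^{k+1}-1)})$ edges.
Their edges, like ours, derive from the bunches of Thorup and Zwick~\cite{tz1,tz2}.
Edges between different levels, with a budget that depends on both, appear in the work of Neiman and Shabat~\cite{ns} and of Roditty and Sapir~\cite{rs}.

\paragraph*{Lower Bounds}
Abboud, Bodwin, and Pettie~\cite{abp} prove that hop sets of size $n^{1+x}$ with $x<1/(2^k-1)$ require $d=\Omega_k(\eps^{-k})$.
We adopt their nesting of layered graphs built from average-free sets~\cite{behrend}, and the argument of Hesse~\cite{hesse} that a shortcut serves only few critical paths.
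We also use the induced matchings of Ruzsa and Szemer\'edi~\cite{rsz}.
What we add is the multi-scale weighting, the coupling of coordinates that it requires, and the induction over prefixes.

\subsection{Notation and Preliminaries}

Graphs $G=(V,E,\omega)$ are undirected and connected and have positive weights; $n:=|V|$ and $m:=|E|$.
The \emph{hops} of a path are its edges, and $Q[v,w]$ is the subpath of $Q$ between $v$ and $w$.
A \emph{min-hop shortest path} has the fewest hops among the shortest paths between its endpoints.
$\spd(G)$ is the largest number of hops of such a path.
Logarithms are binary, and $\tilde O$ hides factors of $\polylog n$.
An event occurs \emph{w.h.p.}\ if it has probability at least $1-n^{-c}$ for an arbitrary fixed $c$.

\section{The Sparse Simulated Graph}\label{sec:h}

Fix $\eps\in(0,1]$, an integer $\kappa\geq2$, and a \emph{cap} $B\in\{1,2,\dots\}\cup\{\infty\}$.
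Let
\[
	g_i:=\min\{2^i,B\},\qquad t_0:=0,\qquad t_{i+1}:=t_i+g_i.
\]
Then $g_i\leq g_{i+1}\leq2g_i$ and, by induction, $g_i\leq\min\{t_i+1,B\}$.
Let $k\geq1$ be minimal with $t_{k+1}\geq\kappa$.
Set $\delta:=\eps/(2k+2)$, so that $(1+\delta)^{k+1}\leq e^{\eps/2}\leq1+\eps$.
Finally, fix a metric $\mu$ on $V$ with
\begin{equation}\label{eq:mu}
	\dist(v,w,G)\leq\mu(v,w)\leq(1+\delta)\dist(v,w,G).
\end{equation}
Only Section~\ref{sec:parallel} needs this generality.
Until then, the reader may take $\mu=\dist(\cdot,\cdot,G)$ and $B=\infty$, in which case $t_i=2^i-1$.

Let $\Delta:=n^{1/\kappa}$.
Each node $v$ independently draws a \emph{level} $\lambda(v)\in\{0,\dots,\kappa-1\}$ with $\Pr[\lambda(v)\geq a]=\Delta^{-a}$ for $a<\kappa$.
For $a\geq0$, define
\[
	V_a:=\{v\mid\lambda(v)\geq a\},\qquad r_a(v):=\min_{w\in V_a}\mu(v,w),\qquad \rank(v):=\max\{i\mid\lambda(v)\geq t_i\}.
\]
The radius $r_a(v)$ is non-decreasing in $a$, with $r_0(v)=0$ and $r_a(v)=\infty$ for $a\geq\kappa$.
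Ranks lie in $\{0,\dots,k\}$.
Levels decide which edges exist, and the coarser ranks decide their weights.

\begin{definition}[Sparse simulated graph $H$]\label{def:h}
A node $y$ \emph{selects} a node $x\neq y$ if
\[
	\mu(x,y)<r_{\lambda(x)+\min\{\lambda(y)+1,B\}}(y).
\]
In this case, $H$ contains the edge $\{x,y\}$ with weight $(1+\delta)^{k-\max\{\rank(x),\rank(y)\}}\mu(x,y)$.
In addition, $H$ contains every remaining $e\in E$ with weight $(1+\delta)^{k+1}\omega(e)$.
\end{definition}

By monotonicity of the radii, distinct nodes $x\in V_a$ and $y\in V_b$ satisfy
\begin{equation}\label{eq:select}
	y\text{ selects }x\qquad\text{or}\qquad r_{a+\min\{b+1,B\}}(y)\leq\mu(x,y).
\end{equation}

\begin{lemma}\label{lem:stretch}
Every edge $\{x,y\}$ of $H$ weighs at least $(1+\delta)^{k-\max\{\rank(x),\rank(y)\}}\mu(x,y)$.
Moreover, $H$ is a $(1+\eps)$-simulation of $G$, and $\dist(v,w,H)\leq2\mu(v,w)$ for all $v,w\in V$.
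\end{lemma}
\begin{proof}
For $e=\{x,y\}\in E$ we have $\mu(x,y)\leq(1+\delta)\omega(e)$.
This gives the first claim, and hence $\dist(v,w,H)\geq\mu(v,w)\geq\dist(v,w,G)$.
It also shows that each $e\in E$ weighs at most $(1+\delta)^{k+1}\omega(e)$ in $H$, whether or not it is selected.
Thus $\dist(v,w,H)\leq(1+\eps)\dist(v,w,G)\leq2\mu(v,w)$.
\end{proof}

\begin{lemma}\label{lem:size}
The expected number of new edges of $H$ is at most $\kappa^2n^{1+1/\kappa}$.
\end{lemma}
\begin{proof}
Fix a node $y$ and levels $a,b$.
Condition on $\lambda(y)=b$ and let $g:=\min\{b+1,B\}$.
We claim that $y$ selects at most $\Delta^g$ nodes of level $a$ in expectation.

If $a+g\geq\kappa$, the expected size of $V_a\setminus\{y\}$ is at most $\Delta^{\kappa-a}\leq\Delta^g$.
Otherwise, condition on $V_a\setminus\{y\}$ and sort this set by distance from $y$.
Its members belong to $V_{a+g}$ independently with probability $\Delta^{-g}$.
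Every selected node of level $a$ precedes the first member that does, and the claim follows.

Since $\Pr[\lambda(y)=b]\cdot\Delta^g\leq\Delta$, summing over $y$, $a$, and $b$ gives $n\kappa^2\Delta$.
\end{proof}

\section{Bounding the Shortest Path Diameter}\label{sec:spd}

The arguments of this section hold for every assignment of levels.
Fix a min-hop shortest path $Q$ in $H$.
A \emph{segment} is a subpath $I$ of $Q$ with at least one hop.
Its \emph{length} $\|I\|$ is the sum of $\mu$ over its hops.
We call $I$ \emph{$a$-dense} if $r_a(v)\leq3\|I\|$ for all nodes $v$ of $I$.

The triangle inequality gives two facts that we use throughout.
If a single node $v$ of $I$ has $r_a(v)\leq2\|I\|$, then $I$ is $a$-dense.
If $I$ is $a$-dense, then every segment containing $I$ is $a'$-dense for all $a'\leq a$.
No segment is $\kappa$-dense, so our goal is to show that many hops imply high density.

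\subsection{Two Ways to Gain Density}

We first deal with nodes of high rank on the path itself.

\begin{lemma}\label{lem:top}
Let $0\leq i\leq k$, and let $I$ be a segment that is not $t_{i+1}$-dense.
Then $I$ has no node of rank above $i$, and any two of its nodes of rank $i$ are consecutive on $Q$.
\end{lemma}
\begin{proof}
A node $v$ of rank above $i$ has $r_{t_{i+1}}(v)=0$, so there is none.
Suppose that $x$ and $y$ have rank $i$ and are not consecutive.
By Lemma~\ref{lem:stretch}, $Q[x,y]$ weighs at least $(1+\delta)^{k-i}\mu(x,y)$.
If $y$ selected $x$, we could replace $Q[x,y]$ by a single edge of that weight, contradicting the choice of $Q$.
Hence~\eqref{eq:select} with $a=b=t_i$ yields $r_{t_i+g_i}(y)\leq\mu(x,y)\leq\|I\|$.
This makes $I$ $t_{i+1}$-dense, a contradiction.
\end{proof}

The next lemma deals with nodes near the path.
It shows that the levels available at the two ends of a segment add up.
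Let $\eta:=\delta/7$.

\begin{lemma}\label{lem:add}
Let $1\leq i\leq k$, and let $J=Q[x,y]$ be a segment all of whose nodes have rank below $i$.
Suppose that $r_a(x)\leq\eta\|J\|$ and $r_b(y)\leq\eta\|J\|$, where $a\geq t_i$.
Then $J$ is $(a+\min\{b+1,B\})$-dense.
\end{lemma}
\begin{proof}
Let $x'\in V_a$ be closest to $x$ and $y'\in V_b$ closest to $y$.
Then $\mu(x',y')\leq(1+2\eta)\|J\|$ and $\rank(x')\geq i$.
If $x'=y'$ or $y'$ selects $x'$, Lemma~\ref{lem:stretch} gives
\begin{align*}
	\dist(x,y,H)&\leq4\eta\|J\|+(1+\delta)^{k-i}(1+2\eta)\|J\|\\
	&\leq(1+\delta)^{k-i}(1+6\eta)\|J\|<(1+\delta)^{k-i+1}\|J\|.
\end{align*}
By the same lemma, $J$ weighs at least $(1+\delta)^{k-i+1}\|J\|$.
This is impossible, as $J$ is a shortest path.
So~\eqref{eq:select} yields $r_{a+\min\{b+1,B\}}(y')\leq(1+2\eta)\|J\|$.
The corresponding radius of $y$ is then at most $(1+3\eta)\|J\|\leq2\|J\|$.
\end{proof}

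\subsection{Amortizing over Growth Rates}

Define
\[
	L:=\left\lceil\frac{\ln(3/\eta)}{\ln(1+\eta/3)}\right\rceil,\qquad K:=\lceil3/\eta\rceil+2L,\qquad N:=4K+2,\qquad s_i:=2N^{i-1}.
\]
Note that $L$ and $N$ are in $\Theta(\frac k\eps\log\frac{2k}\eps)$.

\begin{lemma}\label{lem:dense}
For $1\leq i\leq k+1$, every segment with at least $s_i$ hops is $t_i$-dense.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:top} for rank $0$, a segment that is not $t_1$-dense has only one hop.
This is the case $i=1$.
Now let $1\leq i\leq k$ and assume the claim for $1,\dots,i$.
Suppose for contradiction that $I$ has at least $s_{i+1}\geq4Ks_i+4$ hops and is not $t_{i+1}$-dense.

\emph{Choosing a starting point.}
By Lemma~\ref{lem:top}, deleting the nodes of rank at least $i$ removes at most three hops from $I$ and leaves at most two subpaths.
One of them contains $2K$ consecutive blocks of $s_i$ hops each.
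Let $I_0$ be a shortest of these blocks.
At least $K$ of the others lie on one side of it.
Let $x=v_0,v_1,\dots,v_{Ks_i}$ be the nodes on that side, beginning with the endpoint of $I_0$.
All of them have rank below $i$.
Set $p_0:=\lceil3/\eta\rceil s_i$.
Since $I_0$ is $t_i$-dense and no block is shorter,
\begin{equation}\label{eq:start}
	r_{t_i}(x)\leq3\|I_0\|\leq\eta\|Q[x,v_{p_0}]\|.
\end{equation}

\emph{Walking along the path.}
Given a position $p_j\leq Ks_i$, define
\begin{gather*}
	D_j:=\|Q[x,v_{p_j}]\|,\qquad a_j:=\max\{a\mid r_a(x)\leq\eta D_j\},\\
	h_j:=\max\{h\leq i\mid r_{t_h}(v_{p_j})\leq\eta D_j\}.
\end{gather*}
We have $a_j\geq t_i$ by~\eqref{eq:start}, and $h_j\geq0$ because $t_0=0$.
By Lemma~\ref{lem:add}, $Q[x,v_{p_j}]$ is $(a_j+g_{h_j})$-dense.
As $I$ is not $t_{i+1}$-dense, we obtain
\begin{equation}\label{eq:gain}
	r_{a_j+g_{h_j}}(x)\leq3D_j\qquad\text{and}\qquad a_j+g_{h_j}<t_i+g_i.
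\end{equation}
In particular, $g_{h_j}<g_i$ and thus $h_j<i$.
We advance to $p_{j+1}:=p_j+s_{h_j+1}$.
Let $j^*$ be the last index with $p_{j^*}\leq Ks_i$.

For $j<j^*$, the segment $Q[v_{p_j},v_{p_{j+1}}]$ is $t_{h_j+1}$-dense by the induction hypothesis.
By maximality of $h_j$, this gives $\eta D_j<r_{t_{h_j+1}}(v_{p_j})\leq3(D_{j+1}-D_j)$, that is,
\begin{equation}\label{eq:growth}
	D_{j+1}>(1+\eta/3)D_j.
\end{equation}

\emph{Amortization.}
If $j+L\leq j^*$, then~\eqref{eq:growth} implies $3D_j\leq\eta D_{j+L}$.
The first part of~\eqref{eq:gain} then shows $a_{j+L}\geq a_j+g_{h_j}$.
Sum this over the indices $j\leq j^*$ in one residue class modulo $L$, using $a_j\geq t_i$ for the first index and the second part of~\eqref{eq:gain} for the last.
The values $g_{h_j}$ of the class add up to less than $g_i$.
Therefore
\begin{equation}\label{eq:sum}
	\sum_{j=0}^{j^*}g_{h_j}<Lg_i.
\end{equation}
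For $h<i$ we have $s_{h+1}\leq2^{h+1-i}s_i$ and $g_h\geq2^{h-i}g_i$, and hence $s_{h+1}\leq2s_ig_h/g_i$.
We conclude that
\[
	p_{j^*+1}=p_0+\sum_{j=0}^{j^*}s_{h_j+1}<p_0+2Ls_i=Ks_i,
\]
contradicting the choice of $j^*$.
\end{proof}

Since $t_{k+1}\geq\kappa$, the path $Q$ has fewer than $s_{k+1}$ hops.
For every choice of $B$ and $\mu$, we thus have
\begin{equation}\label{eq:spd}
	\spd(H)<2N^k.
\end{equation}
Take $B=\infty$ and $\mu=\dist(\cdot,\cdot,G)$, and fix levels for which the number of new edges does not exceed its expectation.
Lemmas~\ref{lem:stretch} and~\ref{lem:size} then give our first main result.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1]$, let $\kappa\geq2$ be an integer, and let $k:=\lceil\log(\kappa+1)\rceil-1$.
Every graph has a $(1+\eps)$-simulation $H$ with at most $\kappa^2n^{1+1/\kappa}$ new edges and
\[
	\spd(H)\leq\Big(C\,\frac k\eps\log\frac{2k}\eps\Big)^k,
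\]
where $C$ is an absolute constant.
\end{theorem}

For $\kappa=\lceil\log n\rceil$, this means $O(n\log^2n)$ new edges and SPD $(\eps^{-1}\log\log n)^{O(\log\log n)}$.
Applied to a $(2\kappa-1)$-spanner with $O(n^{1+1/\kappa})$ edges~\cite{addjs}, the theorem yields a low hop emulator with stretch $(1+\eps)(2\kappa-1)$ and $O(\kappa^2n^{1+1/\kappa})$ edges in total.

Decreasing $\kappa$ from $2^{k+1}-1$ by one saves a logarithm.
This will show that the exponent in our lower bound is sharp.

\begin{theorem}\label{thm:threshold}
Fix $k\geq1$ and let $\kappa:=2^{k+1}-2$.
For $\eps\in(0,1]$, every graph has a $(1+\eps)$-simulation with at most $\kappa^2n^{1+1/\kappa}$ new edges and SPD $O_k(\eps^{-k}\log^{k-1}(2/\eps))$.
\end{theorem}
\begin{proof}
We use the same graph as in Theorem~\ref{thm:upper} and let constants depend on $k$.
We show for $2\leq i\leq k+1$ that there is an integer $u_i\in O(s_i/\log(2/\eps))$ such that every segment with at least $u_i$ hops is $(t_i-1)$-dense.
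As $t_{k+1}-1=\kappa$, this suffices.

Let $1\leq i\leq k$.
Repeat the induction step of Lemma~\ref{lem:dense}, with a number $K'$ in place of $K$, for a segment with at least $u_{i+1}:=(4K'+2)s_i$ hops that is not even $(t_{i+1}-1)$-dense.
Lemma~\ref{lem:add} with $a=t_i$ and $b=t_i-1$ now also shows that $r_{t_i-1}(v_{p_j})>\eta D_j$ for all $j$.

For $i=1$ this is false already for $j=0$, so $K'=\lceil3/\eta\rceil$ gives a contradiction.
For $i\geq2$, we advance by only $u_i$ hops whenever $h_j=i-1$.
These hops form a $(t_i-1)$-dense segment, so~\eqref{eq:growth} and~\eqref{eq:sum} remain valid.
By~\eqref{eq:sum}, fewer than $2L$ indices have $h_j=i-1$.
The others advance by less than $4Ls_{i-1}$ hops in total, because $s_{h+1}\leq2^{h+2-i}s_{i-1}$ for $h\leq i-2$.
We reach a contradiction with
\[
	K'=\lceil3/\eta\rceil+\lceil(2Lu_i+4Ls_{i-1})/s_i\rceil.
\]
In both cases $K'\in O(1/\eps)$, and hence $u_{i+1}\in O(s_{i+1}/\log(2/\eps))$.
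\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now construct a layered graph that is a union of many \emph{critical paths.}
Section~\ref{sec:weights} specifies the weights between consecutive layers, and Section~\ref{sec:paths} specifies the paths.
We then show that a new edge can be of use to only few critical paths (Section~\ref{sec:blocking}), and that shortest paths in a simulation follow all other critical paths hop by hop (Section~\ref{sec:forcing}).

Fix $k\geq1$ and $0<\eps\leq2^{-k-2}$.
Let $\ell$ be the power of two with $1/(8\eps)<\ell\leq1/(4\eps)$, and set
\[
	M:=\lfloor(\log\ell)/k\rfloor\geq1,\qquad \rho_i:=2^{M(k+1-i)}\quad(1\leq i\leq k).
\]
Each $\rho_i$ divides $\ell$ and is at least $2^M$.

\subsection{The Weights}\label{sec:weights}

We define sequences $T_0,\dots,T_k$ of weighted \emph{steps.}
$T_0$ is empty.
For $i\geq1$, we obtain $T_i$ as follows.
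\begin{enumerate}
\item
Take $M\ell$ copies of $T_{i-1}$.
Multiply the weights in the $j$-th copy by its \emph{scale} $\sigma_j:=2^{\lceil j/\ell\rceil}$.
\item
Between copies $j$ and $j+1$, insert a step of \emph{order} $i$.
If $\rho_i$ divides $j$, the step is \emph{major} and has weight $\rho_i\sigma_j$.
Otherwise it is \emph{minor} and has weight $\sigma_j$.
\item
Normalize the total weight to $1$.
\end{enumerate}
The sequence $T_k$ has $h:=(M\ell)^k-1$ steps.
Its $\tau$-th step leads from \emph{layer} $\tau-1$ to layer $\tau$.

A \emph{piece of order $i$} is one of the copies of $T_i$ within $T_k$, viewed as an interval of layers.
Pieces of order $0$ are single layers.
The steps directly before and after a piece \emph{border} it.
For $i\geq1$, the major steps of order $i$ cut a piece of order $i$ into \emph{runs.}
A run consists of $\rho_i$ pieces of order $i-1$, all of one scale, and the minor steps between them.
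We write $\omega(X)$ for the total weight of an interval $X$.

\begin{lemma}\label{lem:weights}
Let $X$ be a piece of order $i\geq1$, let $R$ be a run of $X$, and let $X_R$ be the prefix of $X$ that ends with $R$.
\begin{enumerate}
\item The steps bordering $X$ and the major steps of order $i$ in $X$ weigh more than $\eps\,\omega(X)/2$.
\item The minor steps of order $i$ in $R$ weigh more than $\eps\,\omega(X_R)/2$.
\item If $i\geq2$, the major steps of order $i-1$ in $R$ weigh more than $\eps\,\omega(R)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The scales of consecutive copies differ by a factor of at most $2$.
So every step weighs at least half as much as each piece it borders, which settles the bordering steps.

For the rest, we use the weights of $T_i$ before normalization.
The copies of scale $\sigma$, together with the steps following them, weigh at most $3\ell\sigma$.
If $R$ has scale $\sigma$, we thus have
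\[
	\omega(R)<2\rho_i\sigma,\qquad \omega(X_R)<6\ell\sigma,\qquad \omega(X)<6\ell\,2^M.
\]
Since $3\ell\eps<1$, we get $\eps\,\omega(X)/2<2^M\leq\rho_i$ and $\eps\,\omega(X_R)/2<\sigma$.
This proves (1) and~(2).
A major step of order $i-1$ in $R$ weighs at least
\[
	\sigma\cdot\frac{2\rho_{i-1}}{6\ell\,2^M}=\frac{\sigma\rho_i}{3\ell}>\eps\sigma\rho_i>\eps\,\omega(R)/2.\qedhere
\]
\end{proof}

\subsection{The Critical Paths}\label{sec:paths}

Let $q>h+1$ be a prime, which will tend to infinity while $h$ stays fixed.
Behrend's construction~\cite{behrend}, in the form used in~\cite[Section~2]{abp}, provides a set $S\subseteq\mathbb Z_q$ of size $q^{1-o(1)}$ that is \emph{average-free}:
\begin{equation}\label{eq:behrend}
	s_1+\dots+s_j=js\quad\Longrightarrow\quad s_1=\dots=s_j=s
\end{equation}
for all $j\leq h+1$ and $s,s_1,\dots,s_j\in S$.
The same holds componentwise for vectors over $S$.

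A \emph{seed} $\pi$ consists of elements $y_0,\dots,y_k\in S$ and vectors $\gamma_i\in S^{2^i-1}$ for $1\leq i\leq k$.
We concatenate them to
\[
	\pi_0:=(y_0),\qquad \pi_i:=(\gamma_i,y_i,\pi_{i-1})\in S^{2^{i+1}-1},\qquad \pi=\pi_k.
\]
Note that $\gamma_i$ and $\pi_{i-1}$ have the same dimension.

A node is given by its layer and by \emph{coordinates} $c_i\in\mathbb Z_q^{2^i-1}$ and $x_i\in\mathbb Z_q$ for $1\leq i\leq k$.
A major step of order $i$ \emph{moves} $c_i$.
A minor step of order $i$ \emph{moves} $x_i$ and $c_{i-1}$.
Here and below, statements about $c_0$ are void.
Let $\alpha_i(\tau)$ and $\beta_i(\tau)$ count how many of the first $\tau$ steps move $c_i$ and $x_i$, respectively.

\begin{definition}[The graph $G$]
For $\tau=0,\dots,h$, the \emph{critical path} $P(\pi)$ visits the node of layer $\tau$ with coordinates
\begin{equation}\label{eq:path}
	c_i=\gamma_i+\alpha_i(\tau)\,\pi_{i-1},\qquad x_i=y_{i-1}+(1+\beta_i(\tau))\,y_i\qquad(1\leq i\leq k).
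\end{equation}
$G$ is the union of all critical paths, and each edge has the weight of its step.\footnote{%
If this graph is disconnected, join its components by edges of weight $3$. All walks considered below weigh at most $1+\eps$ and do not use them.}
\end{definition}

Traversing an edge forward adds an element of $S$, or a vector over $S$, to each coordinate that its step moves.
The other coordinates stay the same.
Since $G$ is layered, all subpaths of critical paths are shortest paths.

The offset $y_{i-1}$ of $x_i$ is a component of the direction $\pi_{i-1}$ of $c_i$.
Hence all critical paths that share this direction have a common origin in coordinate $x_i$.
This is the induced-matching structure of~\cite{rsz}.
It will allow us to control $x_i$ late in a piece, although detours early in the piece are cheap.

\subsection{Blocking Pairs}\label{sec:blocking}

A node \emph{agrees} with a critical path $P$ on a coordinate if it has the same value there as the node of $P$ in its layer.
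The coordinates \emph{above $i$} are $c_j$ and $x_j$ for $j>i$.

\begin{definition}[Blocking]\label{def:block}
Let $u$ lie in an earlier layer than $v$.
The pair $\{u,v\}$ \emph{blocks} $P$ if, for some $1\leq i\leq k$, the node $u$ agrees with $P$ on $c_i$ and on all coordinates above $i$, and one of the following holds.
\begin{enumerate}
\item[(a)] A major step of order $i$ lies between $u$ and $v$, and $v$ agrees with $P$ on $c_i$ and $x_i$.
\item[(b)] A minor step of order $i$ lies between $u$ and $v$, and both agree with $P$ on $x_i$ and $c_{i-1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:block}
A pair of nodes blocks $P(\pi)$ for at most $2k$ seeds $\pi$.
An edge of $G$ that blocks a critical path belongs to it.
\end{lemma}
\begin{proof}
Fix $u$, $v$, $i$, and one of the two cases.
We recover $\pi$ from~\eqref{eq:path}, using that $1,\dots,h+1$ are invertible modulo $q$.

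In case~(a), the values of $c_i$ at $u$ and $v$ determine $\pi_{i-1}$ and $\gamma_i$.
As $y_{i-1}$ is now known, the value of $x_i$ at $v$ determines $y_i$.
In case~(b), the two values of $x_i$ determine $y_i$ and $y_{i-1}$.
For $i\geq2$, the two values of $c_{i-1}$ determine $\pi_{i-2}$ and $\gamma_{i-1}$.
So $\pi_{i-1}$ is known, and the value of $c_i$ at $u$ determines $\gamma_i$.

In both cases we know $\pi_i$.
For $j=i+1,\dots,k$ in turn, $\pi_{j-1}$ and the values of $c_j$ and $x_j$ at $u$ determine $\pi_j$.
This proves the first claim.

Finally, suppose that an edge of $P(\pi')$ blocks $P(\pi)$.
Its endpoints agree with $P(\pi')$ on all coordinates, so it blocks $P(\pi')$ for the same $i$ and in the same case.
Hence $\pi'=\pi$.
\end{proof}

\subsection{Unblocked Paths Are Followed Exactly}\label{sec:forcing}

Let $H$ be any $(1+\eps)$-simulation of $G$, let $P=P(\pi)$, and let $Q$ be a shortest path in $H$ from the first to the last node of $P$.
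\emph{Expand} each hop of $Q$ to a shortest path in $G$; a hop that is an edge of $G$ is expanded to itself.

We call an interval $Y$ of layers \emph{pinned} if the first and the last node of $P$ in $Y$ both lie on $Q$, in this order.
In that case, $Q_Y$ denotes the subpath of $Q$ between them, and $W_Y$ the walk in $G$ to which it expands.

\begin{lemma}\label{lem:walk}
Let $Y$ be pinned.
\begin{enumerate}
\item
If a step weighs more than $\eps\,\omega(Y)/2$, then $W_Y$ never traverses it backward.
Thus $W_Y$ traverses it exactly once if it lies in $Y$, and not at all otherwise.
\item
If $W_Y$ never traverses a step that moves coordinate $z$ backward, then all nodes of $W_Y$ agree with $P$ on $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number of forward minus backward traversals is $1$ for steps in $Y$ and $0$ for all others.
The weight of $W_Y$ is therefore $\omega(Y)$ plus twice the weight of its backward traversals.
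By Observation~\ref{obs:hereditary}, it is at most $(1+\eps)\omega(Y)$.
This proves~(1).

In~(2), $z$ changes exactly once for each step of $Y$ that moves it, in the order of these steps, and at no other time.
The increments have the same sum as those of $P$, which are all equal.
By~\eqref{eq:behrend}, they coincide with those of $P$.
\end{proof}

\begin{lemma}\label{lem:force}
If no new edge of $H$ blocks $P$, then $Q$ contains all $h$ edges of $P$.
\end{lemma}
\begin{proof}
By the assumption and Lemma~\ref{lem:block}, every hop of $Q$ that blocks $P$ is an edge of $P$.
We show the following for every pinned piece $X$ of order $i\geq1$: the path $Q_X$ traverses the edges of $P$ at all steps of order $i$ in $X$, forward and in order.
All pieces of order $i-1$ in $X$ are then pinned.
Since $T_k$ is pinned, the lemma follows by downward induction on $i$.

\emph{Major steps.}
Let $R_0,\dots,R_p$ be the runs of $X$, and let $e_j$ be the major step between $R_{j-1}$ and $R_j$.
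The prefix $X_{R_p}=X$ is pinned.
Suppose that $Y:=X_{R_j}$ is pinned for some $j\geq1$.
We show that $Q_Y$ traverses the edge of $P$ at $e_j$ forward.
Then $X_{R_{j-1}}$ is pinned, and we can continue with $j-1$.

By Lemmas~\ref{lem:weights}(1) and~\ref{lem:walk}(1), the walk $W_Y$ stays within $Y$ and traverses each of $e_1,\dots,e_j$ exactly once.
No other step of $Y$ moves $c_i$, and no step of $Y$ moves a coordinate above $i$.
By Lemma~\ref{lem:walk}(2), all nodes of $W_Y$ agree with $P$ on $c_i$ and on the coordinates above $i$.

The edge by which $W_Y$ traverses $e_j$ belongs to some critical path $P(\pi')$.
It adds $\pi_{i-1}$ to $c_i$, so $\pi'_{i-1}=\pi_{i-1}$ and in particular $y'_{i-1}=y_{i-1}$.
Directly after $e_j$, the walk thus has
\[
	x_i=y_{i-1}+(1+\beta)\,y_i',
\]
where $y_i'\in S$ and $\beta$ is the value of $\beta_i$ at that layer.
From there on it stays in $R_j$.
By Lemmas~\ref{lem:weights}(2) and~\ref{lem:walk}(1), it traverses each of the $\rho_i-1$ minor steps of order $i$ in $R_j$ exactly once.
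Let $s_1,\dots,s_{\rho_i-1}\in S$ be the resulting increments of $x_i$.
The walk ends at a node of $P$, so
\[
	(1+\beta)\,y_i'+s_1+\dots+s_{\rho_i-1}=(\beta+\rho_i)\,y_i.
\]
The left side is a sum of $\beta+\rho_i\leq h+1$ elements of $S$.
By~\eqref{eq:behrend}, all of them equal $y_i$.
Hence all nodes of $W_Y$ after $e_j$ also agree with $P$ on $x_i$.

The hop of $Q_Y$ whose expansion traverses $e_j$ starts before $e_j$ and ends after it.
It therefore blocks $P$ by case~(a) of Definition~\ref{def:block}, and it is the edge of $P$ at $e_j$.

\emph{Minor steps.}
We now know that every run $R$ of $X$ is pinned.
By Lemmas~\ref{lem:weights}(1) and~\ref{lem:walk}(1), $W_R$ stays within $R$, where $c_i$ and the coordinates above $i$ do not move.
The steps of $R$ that move $x_i$ or $c_{i-1}$ are the minor steps of order $i$ and the major steps of order $i-1$.
By Lemma~\ref{lem:weights}(2) and~(3), they all weigh more than $\eps\,\omega(R)/2$.
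Lemma~\ref{lem:walk} shows that $W_R$ traverses each of them exactly once and agrees with $P$ on $x_i$ and $c_{i-1}$ throughout.

Consequently, for each minor step of order $i$ in $R$, the hop whose expansion traverses it blocks $P$ by case~(b).
It is thus the edge of $P$ at that step.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\geq1$ and $0<\eps\leq2^{-k-2}$.
For infinitely many $n$, there is an $n$-node graph such that each of its $(1+\eps)$-simulations $H$ has at least $n^{1+1/(2^{k+1}-2)-o(1)}$ new edges or satisfies
\[
	\spd(H)\geq\Big(\frac{\log(1/\eps)}{64k\eps}\Big)^k-1.
\]
\end{theorem}
\begin{proof}
The coordinates have total dimension $\sum_{i=1}^k2^i=2^{k+1}-2$, so $|S|\leq n\leq(h+1)\,q^{2^{k+1}-2}$.
Suppose that $\spd(H)<h$.
By Lemma~\ref{lem:force}, every critical path is then blocked by a new edge.
By Lemma~\ref{lem:block}, the number of new edges is at least
\[
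	\frac{|S|^{2^{k+1}-1}}{2k}=q^{2^{k+1}-1-o(1)}\geq n^{1+1/(2^{k+1}-2)-o(1)}.
\]
It remains to estimate $h=(M\ell)^k-1$.
We have $\ell>1/(8\eps)$ and $\log(1/\eps)<\log\ell+3\leq4\log\ell$.
Hence $M\geq(\log\ell)/(2k)\geq\log(1/\eps)/(8k)$, which gives the stated bound.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the hop-set bounds of~\cite{abp,en2,hp}, determine the price of the triangle inequality.

\begin{corollary}\label{cor:tight}
Fix $k\geq1$ and a real $x$ with $\frac1{2^{k+1}-1}\leq x<\frac1{2^{k+1}-2}$.
Let $d(\eps)$ be the least $d$ such that every graph has a $(1+\eps)$-simulation with at most $4^{k+1}n^{1+x}$ new edges and SPD at most $d$.
Then
\[
	d(\eps)\in\Theta\big((\eps^{-1}\log\eps^{-1})^k\big)\qquad\text{as }\eps\to0,
\]
whereas the optimal number of hops for hop sets with $O(n^{1+x})$ edges is $\Theta(\eps^{-k})$.
\end{corollary}

By Theorem~\ref{thm:threshold}, the range of $x$ cannot be extended to include its right endpoint.

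\section{Parallel Construction}\label{sec:parallel}

Lemma~\ref{lem:top} uses the exact triangle inequality for $\mu$.
Hop-set distances are therefore not a valid choice for $\mu$, but the metric of Friedrichs and Lenzen is.
We work in their model of computation, in which a memory word may hold any number computed by the algorithm.
We also assume that the ratio between edge weights is polynomially bounded.

We use the following consequence of~\cite[Example~3.2, Theorems~4.5 and~5.2]{fl}, instantiated with Cohen's hop sets~\cite{cohen}.
Let $\delta,\xi>0$ be constants.
With $\polylog n$ depth and $\tilde O(m^{1+\xi/2})$ work, one can w.h.p.\ set up an oracle for a metric $\mu$ satisfying~\eqref{eq:mu}.
Given $U\subseteq V$ and $\nu\geq1$, the oracle returns for every node its $\nu$ closest members of $U$, with their exact $\mu$-distances, using $\polylog n$ depth and $\tilde O(\nu m^{1+\xi/2})$ work.

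\begin{theorem}\label{thm:parallel}
Fix constants $\eps,\xi\in(0,1]$ and an integer $\kappa\geq2/\xi$.
Given a graph with polynomially bounded weight ratio, we can w.h.p.\ compute a $(1+\eps)$-simulation $H$ using $\polylog n$ depth and $\tilde O(m^{1+\xi})$ work.
It has $O(n^{1+1/\kappa})$ new edges in expectation, and $\spd(H)\leq(C\frac k\eps\log\frac{2k}\eps)^k$ for some $k\leq\log\kappa+4/\xi$.
\end{theorem}
\begin{proof}
Apply Definition~\ref{def:h} with $B:=\lfloor\xi\kappa/2\rfloor\geq\xi\kappa/4$, the oracle's metric $\mu$, and levels drawn independently of $\mu$.
Since $g_i=B$ for $i\geq\lceil\log B\rceil$, we have
\[
	k+1\leq\lceil\log B\rceil+\lceil\kappa/B\rceil\leq\log\kappa+4/\xi+1.
\]
The bounds on stretch, size, and SPD follow from Lemmas~\ref{lem:stretch} and~\ref{lem:size} and from~\eqref{eq:spd}.

Let $\nu:=\lceil c\Delta^B\ln n\rceil\in\tilde O(n^{\xi/2})$ for a sufficiently large constant $c$, and query the oracle with each of $V_0,\dots,V_{\kappa-1}$.
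The first entries of the lists are the radii $r_a(y)$.

We claim that w.h.p., every node of level $a$ that $y$ selects appears in the list of $y$ for $V_a$.
If $a+B\geq\kappa$, Chernoff's bound gives $|V_a|\leq\nu$ w.h.p.
Otherwise, condition on $V_a$.
If the list is not all of $V_a$, it misses $V_{a+B}$ with probability $(1-\Delta^{-B})^\nu\leq n^{-c}$.
The selected nodes of level $a$ are closer to $y$ than every node of $V_{a+B}$, so the claim follows by a union bound over $y$ and $a$.

It remains to test the selection rule for all list entries in parallel.
The total work is $\tilde O(n^{\xi/2}m^{1+\xi/2})\subseteq\tilde O(m^{1+\xi})$.
\end{proof}

After this preprocessing the oracle is no longer needed.
Every MBF-like algorithm over the min-plus semiring, in the sense of~\cite{fl}, reaches its fixpoint on $H$ within a constant number of ordinary iterations.
This includes source detection and the least element lists from which tree embeddings are sampled.

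\section{Conclusion}

A distortion of $1+\eps$ and a sparse set of new edges suffice to give every undirected graph a constant shortest path diameter.
At the sizes $n^{1+1/(2^{k+1}-1)}$ for fixed $k$, this takes more hops than a hop set by a factor of exactly $\Theta(\log^k\eps^{-1})$.

Several questions remain.
Our bounds differ by a factor of $k^{O(k)}$, which matters at near-linear size.
For $k\geq2$ and exponents $\frac1{2^{k+1}-2}\leq x<\frac1{2^k-1}$, we locate the optimal SPD only between $\Omega_k(\eps^{-k})$ and $O_k(\eps^{-k}\log^{k-1}\eps^{-1})$.
Finally, Theorem~\ref{thm:lower} concerns simulations on the original node set, and its graphs have about as many edges as it requires to be added.
It does not cover simulations with Steiner nodes or with a budget of $O(m)$ new edges.

\end{document}
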